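# Individually and Group Fair Ranking with Near-Optimal Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized ranking policy is individually fair if every item reaches every page of results with a prescribed probability. It is group fair ex post if every ranking it can output meets given group quotas on every page. Gorantla, Mehrotra, Deshpande, and Louis (2023) asked for a utility-maximizing policy with both properties. For pages of size $k$, their algorithm guarantees a $\Theta(1/\log k)$ fraction of the optimum under discounted cumulative gain (DCG), and a $1/k$ fraction under general position discounts. We determine the approximability of this problem for DCG. We give a randomized polynomial-time approximation scheme that satisfies both fairness requirements exactly, and we show that no fully polynomial scheme exists unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For general discounts and exact quotas, we obtain the ratio $1-1/e$, which is optimal under the Unique Games Conjecture. For general discounts and general quotas, we give a polylogarithmic approximation in quasi-polynomial time and show that a nearly logarithmic loss is necessary under a standard complexity assumption.

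## 1 Introduction

Search engines, recommender systems, and hiring platforms learn a utility for each item and then display a ranking. Users attend mostly to early positions, so small errors in learned utilities can cause large differences in opportunity. Two kinds of safeguards have been developed in response. *Group fairness* bounds the number of items from each protected group in each part of the ranking [CSV18]. *Individual fairness* gives each item a suitable chance of a good position, and therefore requires a randomized ranking [SJ18, SKJ21].

Combining the two is delicate. A distribution that meets group quotas on average can violate them in every ranking shown to a user. Gorantla, Mehrotra, Deshpande, and Louis [GMDL23] therefore posed the following problem. The positions are divided into blocks, such as pages. Find a distribution over rankings of maximum expected utility in which each item lands in each block with probability in a given range, and in which *every* ranking meets the group quotas in every block.

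Their algorithm satisfies both requirements. For blocks of size $k$ and standard position discounts $v_1\ge v_2\ge\cdots$, it guarantees the fraction
$$\frac{v_1+\dots+v_k}{k\,v_1}$$
of the optimal utility. For DCG [JK02], this is about $0.45$ with ten results per page, and it tends to zero as pages grow. For geometric discounts, as in rank-biased precision [MZ08], it is $O(1/k)$. They obtain better bounds when the utilities lie in a narrow range or come from certain generative models. To our knowledge, no better worst-case guarantee was known, and an exact polynomial-time algorithm had not been ruled out.

**Our Contributions.** For DCG, we give an algorithm that attains a $1-\varepsilon$ fraction of the optimum in polynomial time for every fixed $\varepsilon>0$ (Theorem 4.1). Neither fairness requirement is relaxed. The algorithm allows arbitrary utilities, arbitrary block sizes, and any number of disjoint or nested groups. It also extends to lower bounds on the exposure of each item (Theorem 7.1).

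We show that the running time cannot also be polynomial in $1/\varepsilon$, even for equal representation of two groups in blocks of size two (Theorem 4.2).

We then consider arbitrary discounts. When the quotas are exact, we give a $(1-1/e)$-approximation (Theorem 4.3). For general quotas, we give a polylogarithmic approximation in quasi-polynomial time (Theorem 4.4). Under standard assumptions, the first ratio is optimal and the second is optimal up to the exponent of the logarithm (Theorem 4.5). In particular, DCG admits an approximation scheme, whereas geometric discounts admit no constant ratio.

## 2 Related Work

**Randomized Fair Ranking.** The closest work is [GMDL23], whose model we use. It observes that group-fair allocations of items to blocks form an integral polytope; see [BCKM13] for the general principle. It also proves NP-hardness of a different task, in which the marginals of all positions are prescribed and the probability of being group fair is maximized. García-Soriano and Bonchi [GB21] use the ellipsoid method to find max-min fair distributions over group-fair rankings.

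Mehrotra and Vishnoi [MV22] impose group constraints in expectation in a linear program and then apply the dependent rounding of [CVZ11]. Their quotas hold approximately. The algorithm of Theorem 4.3 has the same two steps, but applies the rounding of [GKPS06] within each group, which preserves exact quotas.

**Matchings with Side Constraints.** Determinants have long been used to find matchings with exact weights or color counts [MVV87, CGM92], and to approximate multi-objective problems [PY00]. They also apply to maximizing the heaviest $k$ edges of a perfect matching [ElM23]. Algebraic methods were recently used for fair aggregation of top lists [FTL26], where the output is a single ranking. Our Lemma 5.5 is a routine form of this technique.

**Optimization with Approximate Oracles.** Running the ellipsoid method with an approximate separation oracle is standard [GLS88, CV02]. Guarantees that approximate one part of an objective and preserve a linear part appear in [SVW17]. Theorem 4.4 uses the robust path algorithm of [LXZ24]. Our hardness results for general discounts rest on [AM09] and [HK03]. The passage from group Steiner trees to coverage by a walk follows [CP05].

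## 3 Model of Ranking with Individual and Group Fairness

**Ranking Problem.** There are $m$ items with rational utilities $\rho_i\ge0$, and $n\le m$ positions with discounts $v_1\ge\dots\ge v_n>0$. A ranking $R$ places distinct items $R(1),\dots,R(n)$ in the positions. Its utility is
$$u(R)=\sum_{t=1}^n\rho_{R(t)}v_t .$$
The discounts are either rational inputs or the DCG discounts $v_t=1/\log_2(1+t)$.

The positions are partitioned into intervals $B_1,\dots,B_q$, called *blocks*. The *allocation* of $R$ is the matrix $x(R)\in\{0,1\}^{m\times q}$ with $x_{ij}(R)=1$ if and only if item $i$ is placed in $B_j$. Among rankings with a given allocation, a best one sorts each block by decreasing utility.

The protected groups $G_1,\dots,G_p\subseteq[m]$ form a *laminar* family: any two are disjoint or nested.

**Definition 3.1 (Group Fairness).** Given integer matrices $L$ and $U$, a ranking $R$ is group fair if
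$$L_{j\ell}\le\sum_{i\in G_\ell}x_{ij}(R)\le U_{j\ell}\qquad\text{for all } j\in[q],\ \ell\in[p].$$
The set of group-fair rankings is denoted by $\mathcal F$. The quotas are *exact* if the groups partition $[m]$ and $L=U$.

**Definition 3.2 (Feasible Lottery).** Given rational matrices $C,A\in[0,1]^{m\times q}$, a feasible lottery is a distribution on $\mathcal F$ under which $C\le\mathbb E[x(R)]\le A$ entrywise.

**Problem 3.3 ([GMDL23]).** Find a feasible lottery that maximizes $\mathbb E[u(R)]$.

We assume that a feasible lottery exists; Section 5.1 shows how to test this. We write $\mathrm{OPT}$ for the optimal value and $|I|$ for the bit length of the input. An *$\alpha$-approximation algorithm* outputs a random ranking whose distribution is a feasible lottery with expected utility at least $\alpha\cdot\mathrm{OPT}$. Running times are in expectation, so that rational probabilities can be sampled exactly.

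### 3.1 Challenges in Solving Problem 3.3

The marginals $\mathbb E[x(R)]$ determine individual fairness, but not utility. Suppose a block with discounts $v_1,v_2$ receives utilities $\{1,1\}$ or $\{0,0\}$ with equal probability. It then earns $(v_1+v_2)/2$. If it always receives $\{1,0\}$, it earns $v_1$. An algorithm must therefore control correlations. Rounding schemes such as [CVZ11] do so by discarding a few assignments, but this can break the lower bounds in both fairness requirements.

Another approach is to round the discounts to a few levels and track the number of items at each level. This meets two obstacles. First, DCG has $\Theta(\log\log n)$ levels at constant accuracy, and paying a factor of $n$ per level gives superpolynomial time. Second, individual fairness introduces dual prices that have both signs and can be exponentially large. Algorithms that track exact counts need polynomially bounded weights.

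We overcome the first obstacle by paying only for the size of each level. For DCG, the level boundaries grow doubly exponentially, so their product is polynomial. We overcome the second by passing to nonnegative reduced costs, which can be truncated at the scale of the utility.

## 4 Theoretical Results

Our main result is an approximation scheme.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$, Problem 3.3 has a $(1-\varepsilon)$-approximation algorithm with running time*

1. *$\mathrm{poly}(|I|,1/\varepsilon)\cdot n^{O(1/\varepsilon)}$ for DCG discounts;*
2. *$\mathrm{poly}(|I|,1/\varepsilon)\cdot n^{O(\varepsilon^{-1}\log(v_1/v_n))}$ for arbitrary discounts.*

The algorithm computes an explicit list of rankings and probabilities, so both fairness requirements can be audited. The second bound is quasi-polynomial for discounts such as $v_t=1/t$. The proof is in Section 5.1.

**Lower Bound for DCG.** The next result shows that Theorem 4.1 cannot be improved to an exact algorithm or to a fully polynomial scheme.

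**Theorem 4.2.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, Problem 3.3 with DCG discounts has no $(1-\varepsilon)$-approximation algorithm running in time $\mathrm{poly}(|I|,1/\varepsilon)$. This holds even when $\rho\in\{0,1\}^m$, there are two groups, and every block must consist of one item from each group.*

The proof is in Section 5.2.

**Algorithms for Arbitrary Discounts.** Our next two guarantees do not depend on how quickly the discounts decay.

**Theorem 4.3.** *With exact quotas, Problem 3.3 has a polynomial-time $(1-1/e)$-approximation algorithm.*

**Theorem 4.4.** *Problem 3.3 has a quasi-polynomial-time $\Omega(1/\log^4m)$-approximation algorithm.*

**Lower Bounds for Arbitrary Discounts.** Both are complemented by hardness results for geometric discounts.

**Theorem 4.5.** *Fix $\delta\in(0,1/e)$. The following hold even when all blocks have the same size.*

1. *Assume the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For some constant $\theta\in(0,1)$, the problem with exact quotas and $v_t=\theta^t$ has no polynomial-time $(1-1/e+\delta)$-approximation algorithm.*
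2. *Assume that $\mathsf{NP}$ does not have randomized quasi-polynomial-time algorithms. The problem with disjoint groups and $v_t=2^{-t}$ has no quasi-polynomial-time $(1/\log^{1-\delta}m)$-approximation algorithm.*

Theorems 4.3–4.5 are proved in Section 6.

## 5 Proofs of Main Theoretical Results

### 5.1 Proof of Theorem 4.1

The proof has two parts: a reduction to a pricing problem over single rankings, and an algorithm for that problem. In both parts the discounts and $\varepsilon$ are rational.

**Notation.** For prices $\lambda\in\mathbb Q^{m\times q}$, let $\lambda(R)=\langle\lambda,x(R)\rangle$.

We divide the positions into intervals called *levels*. Put $t_1=1$. Given $t_c$, let $t_{c+1}$ be the first position $t$ with $v_t<v_{t_c}/(1+\varepsilon)$, if there is one. This gives positions $t_1<\dots<t_h$, and level $c$ starts at $t_c$. Define
$$\Phi=\prod_{c=2}^h t_c .$$

**Definition 5.1 (Pricing Oracle).** An $\alpha$-oracle takes an instance and prices $\lambda$, and returns some $R\in\mathcal F$. With probability at least $1/2$, this ranking satisfies
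$$u(R)-\lambda(R)\ \ge\ \alpha\,u(R')-\lambda(R')\qquad\text{for all }R'\in\mathcal F. \tag{1}$$

Repeating the oracle and keeping the best answer makes the failure probability exponentially small.

**Proposition 5.2.** *Given an $\alpha$-oracle with $\alpha\ge1/\mathrm{poly}(|I|)$, one can compute an explicit feasible lottery using $\mathrm{poly}(|I|,1/\varepsilon)$ time and oracle calls. With probability at least $1-\varepsilon$, its expected utility is at least $\alpha\,\mathrm{OPT}/(1+\varepsilon)$.*

**Proposition 5.3.** *For $\varepsilon<1/2$, there is a $(1-2\varepsilon)$-oracle whose running time is polynomial in its input length, $1/\varepsilon$, and $\Phi$.*

*Proof of Theorem 4.1 assuming Propositions 5.2 and 5.3.* Compute the lottery and sample from it. The lottery is feasible on every run, and a mixture of feasible lotteries is feasible. The expected utility is at least $(1-O(\varepsilon))\mathrm{OPT}$. After rescaling $\varepsilon$, it remains only to bound $\Phi$.

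In general, $h-1\le\log_{1+\varepsilon}(v_1/v_n)$ and $\Phi\le n^{h-1}$. This gives the second bound.

For DCG, first replace the discounts by nonincreasing rational lower approximations that are accurate within a factor of $1+\varepsilon/4$. This changes every utility by at most that factor. Since $(1+\varepsilon)/(1+\varepsilon/4)\ge1+\varepsilon/2$, the level boundaries satisfy
$$\ln(1+t_{c+1})\ge(1+\varepsilon/2)\ln(1+t_c).$$
Summing a geometric series downward from $t_h\le n$ gives
$$\ln\Phi\le(1+2/\varepsilon)\ln(1+n).\qquad\square$$

#### 5.1.1 Encoding Allocations as Perfect Matchings

**Lemma 5.4.** *In polynomial time one can build a bipartite graph $H$ with $N=\mathrm{poly}(m)$ vertices on each side, some of whose edges carry labels $(i,j)\in[m]\times[q]$, with the following property. The labels in any perfect matching are distinct and form the allocation of a group-fair ranking, and every such allocation arises in this way.*

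*Proof.* We may assume that the groups are distinct and nonempty, so that $p\le2m$, and that $0\le L\le U\le n$. Form a network with a node $o$, a node for each item, a node for each block, and a node $(j,G_\ell)$ for each block and group. It has the following arcs and flow bounds.

- An arc from $o$ to each item $i$, with bounds $[0,1]$.
- For each $(i,j)$, an arc from $i$ to $(j,G)$, where $G$ is the smallest group containing $i$, with bounds $[0,1]$.
- An arc from $(j,G_\ell)$ to $(j,G)$, where $G$ is the smallest group strictly containing $G_\ell$, with bounds $[L_{j\ell},U_{j\ell}]$.
- An arc from block $j$ to $o$, with both bounds equal to $|B_j|$.

If the group $G$ in the second or third case does not exist, the arc goes to block $j$. Integral circulations in this network correspond exactly to allocations of group-fair rankings.

Replace each arc with bounds $[l,l']$ by $l'$ parallel unit arcs, and call $l$ of them *mandatory*. The graph $H$ has a left and a right copy of every unit arc. Join left $a$ to right $b$ whenever the head of $a$ is the tail of $b$. Label this edge $(i,j)$ if $a$ is the arc for $(i,j)$. Also join the two copies of each nonmandatory arc by an unlabeled edge.

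A perfect matching is a permutation of the unit arcs. The arcs that it does not fix include all mandatory arcs. At each node, it pairs the non-fixed entering arcs bijectively with the non-fixed leaving arcs. Hence the non-fixed arcs form a feasible circulation. Conversely, given a circulation, choose unit arcs that realize it and include the mandatory ones. Pair entering and leaving arcs at each node, and fix all other arcs. $\square$

The marginals of distributions on $\mathcal F$ are thus a linear image of the perfect matching polytope of $H$. Linear programming and the Birkhoff–von Neumann decomposition find a feasible lottery in polynomial time whenever one exists.

#### 5.1.2 Proof of Proposition 5.2

For $\mathcal S\subseteq\mathcal F$, let $\mathrm{LP}(\mathcal S)$ be Problem 3.3 restricted to lotteries supported on $\mathcal S$. Its dual has variables $z\in\mathbb R$ and $\lambda^+,\lambda^-\ge0$. With $\lambda=\lambda^+-\lambda^-$, the dual is
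$$\min\ z+\langle A,\lambda^+\rangle-\langle C,\lambda^-\rangle\quad\text{s.t.}\quad z\ge u(R)-\lambda(R)\ \ \text{for all }R\in\mathcal S. \tag{2}$$

The primal has polynomially many constraints, with coefficients in $\{0,1\}$. Considering a basic optimal solution shows that $\mathrm{OPT}$ is either zero or lies between $2^{-\mathrm{poly}(|I|)}$ and $2^{\mathrm{poly}(|I|)}$. We can therefore list $\mathrm{poly}(|I|,1/\varepsilon)$ targets $\tau$ such that, if $\mathrm{OPT}>0$, one of them satisfies
$$\alpha\,\mathrm{OPT}/(1+\varepsilon)\le\tau<\alpha\,\mathrm{OPT}. \tag{3}$$

For each target, use the ellipsoid method for rational polyhedra [GLS88] to search for a solution of (2), with $\mathcal S=\mathcal F$, of value at most $\tau$. At a query point, first check the sign constraints and the bound on the value. If these hold, call the oracle with prices $\lambda$. If its answer $R$ has $u(R)-\lambda(R)>z$, return this violated constraint. Otherwise, stop the run.

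Let $\mathcal S$ consist of all rankings returned in all runs, together with the support of one feasible lottery. Output an optimal solution of $\mathrm{LP}(\mathcal S)$. This lottery is always feasible.

By repetition, all oracle answers satisfy (1) with probability at least $1-\varepsilon$. Assume that they do. If a run is stopped, then $z\ge\alpha u(R')-\lambda(R')$ for every $R'\in\mathcal F$. Averaging over an optimal lottery, whose marginals $\bar x$ satisfy $C\le\bar x\le A$, gives
$$\alpha\,\mathrm{OPT}\le z+\langle\lambda,\bar x\rangle\le z+\langle A,\lambda^+\rangle-\langle C,\lambda^-\rangle\le\tau .$$

Hence the run whose target satisfies (3) is never stopped. It ends by certifying that the constraints it received are infeasible. The dual of $\mathrm{LP}(\mathcal S)$ therefore has value greater than $\tau$, and by duality so does $\mathrm{LP}(\mathcal S)$. $\square$

#### 5.1.3 Proof of Proposition 5.3

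We use the following form of the determinant method.

**Lemma 5.5.** *Consider a bipartite multigraph with $N$ vertices on each side, integer edge weights in $[-W,W]$, disjoint edge sets $E_1,\dots,E_g$, and integers $b_1,\dots,b_g\ge1$. Among perfect matchings with exactly $b_c$ edges from each $E_c$, one of maximum weight can be found with probability at least $1/2$, if any exists. The running time is polynomial in the size of the graph, $W$, and $\prod_c(b_c+1)$.*

*Proof.* Add $W$ to all weights, so that $w_e\in[0,2W]$. Give edge $e$ the monomial $\xi_ey^{w_e}$, multiplied by $z_c$ if $e\in E_c$. Form the $N\times N$ matrix in which each entry is the sum of the monomials of the corresponding parallel edges.

In its determinant, the coefficient of $y^s\prod_cz_c^{b_c}$ is a polynomial of degree at most $N$ in the variables $\xi_e$. It has one distinct monomial, with coefficient $\pm1$, for each perfect matching of weight $s$ with the required counts.

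Choose a prime $P\in(2N,4N]$ and substitute independent uniform elements of $\mathbb F_P$ for the $\xi_e$. By the Schwartz–Zippel lemma, a nonzero coefficient remains nonzero with probability at least $1/2$. The coefficients of interest can be read from the determinant in the ring
$$\mathbb F_P[y,z_1,\dots,z_g]\big/\big(y^{2NW+1},z_1^{b_1+1},\dots,z_g^{b_g+1}\big).$$
This ring has dimension $(2NW+1)\prod_c(b_c+1)$ over $\mathbb F_P$. A determinant over any commutative ring can be computed with $\mathrm{poly}(N)$ additions, subtractions, and multiplications [Ber84].

With repetition, this finds the optimal weight. To find a matching, go through the edges and delete each one whose removal leaves that weight attainable. $\square$

**Step 1: Making the prices nonnegative.** Give each edge of $H$ labeled $(i,j)$ the cost $\lambda_{ij}$, and give unlabeled edges cost zero. Compute a minimum-cost perfect matching $M_0$ and optimal dual potentials. Let $R_0$ be a ranking with the allocation of $M_0$.

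The reduced costs satisfy $r_e\ge0$ and vanish on $M_0$. If a perfect matching $M$ encodes the allocation of $R$, then
$$\sum_{e\in M}r_e=\lambda(R)-\lambda(R_0)=:r(R).$$
Let $R^\star$ maximize $\alpha u-\lambda$ over $\mathcal F$, and let $M^\star$ encode its allocation. Condition (1) is equivalent to
$$u(R)-r(R)\ge\alpha\,u(R^\star)-r(R^\star). \tag{4}$$

The oracle will generate candidate rankings, including $R_0$, and return the group-fair candidate that maximizes $u-r$. If $r(R^\star)\ge u(R^\star)$, then $R_0$ satisfies (4). So we may assume that
$$0\le r(R^\star)<u(R^\star).$$
Let $F>0$ be the largest term $\rho_{R^\star(t)}v_t$ of $u(R^\star)$. There are at most $mn$ possible values of $F$, and we try all of them. For the correct value, $F\le u(R^\star)\le nF$. This step is valid for any $\alpha\le1$.

**Step 2: Rounding the discounts.** For $t$ in level $c$, put $\hat v_t=v_{t_c}/(1+\varepsilon)$. Then $\hat v_t\le v_t\le(1+\varepsilon)\hat v_t$. Let $\hat u$ denote utility under $\hat v$.

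A *cell* is a nonempty intersection of a block with a level. Replace each edge labeled $(i,j)$ by parallel copies, one for each cell of $B_j$. A copy has the reduced cost of the original edge, and it has *value* $a_e=\rho_i\hat v_t$, where $t$ is any position in its cell. Unlabeled edges have value zero.

Call a perfect matching *valid* if, for every cell $K$, it uses exactly $|K|$ edges associated with $K$. A valid matching gives a group-fair ranking $R$, by filling each cell in any order. Its total value is $\hat u(R)$. Conversely, $R^\star$ and $M^\star$ give a valid matching of value $\hat u(R^\star)$.

Every perfect matching already puts $|B_j|$ items in block $j$. So the count for the last cell of each block follows from the other counts, and need not be imposed. Each remaining cell $K$ ends at position $t_c-1$ for some $c\ge2$, and distinct cells have distinct $c$. Since $|K|+1\le t_c$,
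$$\prod_{K\text{ not last in its block}}(|K|+1)\le\Phi. \tag{5}$$

**Step 3: Rounding the weights.** Delete every edge with $a_e>F$ or $r_e>nF$. The valid matching of $R^\star$ survives, because reduced costs are nonnegative and $r(R^\star)<nF$.

Put $\kappa=\varepsilon F/N$, and give each remaining edge the weight $\lfloor(a_e-r_e)/\kappa\rfloor$. These integers have absolute value at most $nN/\varepsilon+1$. By Lemma 5.5 and (5), we can find a valid matching of maximum weight in the claimed time.

Rounding loses at most $N\kappa=\varepsilon F$ on any perfect matching. Hence the resulting ranking $R$ satisfies
$$u(R)-r(R)\ \ge\ \hat u(R)-r(R)\ \ge\ \hat u(R^\star)-r(R^\star)-\varepsilon F\ \ge\ (1-2\varepsilon)u(R^\star)-r(R^\star).$$
This is (4) with $\alpha=1-2\varepsilon$. $\square$

### 5.2 Proof of Theorem 4.2

We reduce from Max-Cut on a graph $(V,E)$ without isolated vertices.

**Step 1: Pairs of literals.** Introduce Boolean variables $X_a$ for $a\in V$ and $Y_e$ for $e\in E$. For each edge $e=\{a,b\}$, create four pairs of literals:
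$$(X_a,Y_e),\qquad(\neg X_a,\neg Y_e),\qquad(X_b,\neg Y_e),\qquad(\neg X_b,Y_e).$$
A pair is *satisfied* if its two literals have different values. If $X_a=X_b$, exactly two of these pairs are satisfied. Otherwise, a choice of $Y_e$ satisfies all four. Thus, among the $Q=4|E|$ pairs, the maximum number that can be satisfied is
$$s^\star=2|E|+2\,\mathrm{maxcut}(V,E).$$
Each variable has equally many positive and negative occurrences.

**Step 2: The ranking instance.** All blocks have size two and require one item from each group. The first $T=24Q^2$ blocks are filled with items of utility zero, each pinned to its block by $C_{ij}=A_{ij}=1$. They are followed by one block for each pair.

Consider a variable with $2d$ occurrences. List the blocks of these occurrences cyclically as $j_1,\dots,j_{2d}$, with the positive occurrences at odd indices. Create items $i_1,\dots,i_{2d}$. They belong to the first group for an $X$-variable and to the second group for a $Y$-variable. Item $i_s$ has utility $1$ if $s$ is odd and $0$ otherwise. It must appear in each of the blocks $j_s$ and $j_{s+1}$ with probability exactly $1/2$.

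In any ranking in the support of a feasible lottery, these items are matched bijectively to these blocks along a cycle. So either every $i_s$ is in $j_s$, or every $i_s$ is in $j_{s+1}$. Call the variable true in the first case and false in the second. The utilities of the two items in a pair's block are then the values of its two literals.

**Step 3: The utility.** Put $g_j=v_{2j-1}-v_{2j}$. A block $j$ containing utilities $\beta,\beta'\in\{0,1\}$ earns at most
$$\Big(v_{2j}+\frac{g_j}2\Big)(\beta+\beta')+\frac{g_j}2\,\mathbf 1[\beta\ne\beta'],$$
with equality if it is sorted. For $j>T$, every feasible lottery has $\mathbb E[\beta+\beta']=1$. So the first terms contribute the same constant $K_0$ to every feasible lottery.

The function $1/\log_2(1+t)$ has derivative $-\psi(t)$, where
$$\psi(t)=\frac{\ln2}{(1+t)\ln^2(1+t)}.$$
For $t\ge2$, we have $-3/t\le(\ln\psi)'(t)\le0$. Put $g=\psi(2T+2Q)$, which is at least $1/\mathrm{poly}(Q)$. For every block $j>T$,
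$$g\le g_j\le e^{3Q/T}g\le\Big(1+\frac1{4Q}\Big)g .$$

An optimal truth assignment and its complement satisfy the same pairs. Their uniform mixture gives a feasible lottery. Hence $K_0+gs^\star/2\le\mathrm{OPT}\le2Q$.

Run the supposed algorithm with an inverse-polynomial $\varepsilon\le g/(16Q)$, and let $s$ be the number of pairs satisfied by its output. Then
$$K_0+\frac g2\Big(1+\frac1{4Q}\Big)\mathbb E[s]\ \ge\ \mathrm{OPT}-\frac g8\ \ge\ K_0+\frac g2\Big(s^\star-\frac14\Big).$$
Since $s\le Q$, this gives $\mathbb E[s]\ge s^\star-1/2$. As $s^\star-s$ is a nonnegative integer, $s=s^\star$ with probability at least $1/2$. This solves Max-Cut in randomized polynomial time. $\square$

## 6 Proofs of Additional Theoretical Results

### 6.1 Proof of Theorem 4.3

**Fact 6.1 ([GKPS06]).** *Given values $x_e\in[0,1]$ on the edges of a bipartite graph, one can sample $X_e\in\{0,1\}$ in polynomial time so that:*

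1. *$\mathbb E[X_e]=x_e$ for every edge $e$;*
2. *the degree of each vertex is always the floor or ceiling of its fractional degree;*
3. *for any set $S$ of edges sharing a vertex, $\Pr[X_e=0\text{ for all }e\in S]\le\prod_{e\in S}(1-x_e)$.*

**Algorithm.** Maximize $\sum_{i,t}\rho_iv_tD_{it}$ over matrices $D\in\mathbb R_{\ge0}^{m\times n}$ with column sums $1$ and row sums at most $1$. With $x_{ij}=\sum_{t\in B_j}D_{it}$, impose
$$C\le x\le A\qquad\text{and}\qquad\sum_{i\in G_\ell}x_{ij}=L_{j\ell}\quad\text{for all }j,\ell .$$
This linear program has value at least $\mathrm{OPT}$. Independently for each group, apply Fact 6.1 to $x$ on the bipartite graph between that group's items and the blocks. Then sort each block.

By the second property, each item is used at most once and all quotas hold. By the first, the lottery is feasible.

**Utility.** Fix a block $j$ and a threshold $\tau\ge0$. Let $Y_\tau=\sum_{i:\rho_i>\tau}X_{ij}$ and $\mu_\tau=\mathbb E[Y_\tau]$. By independence across groups, the third property holds for every set of edges at block $j$.

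For $z\in[0,1]$, write $z^{X_{ij}}=z+(1-z)(1-X_{ij})$, with $0^0=1$, and expand the product. All coefficients are nonnegative, so
$$\mathbb E\big[z^{Y_\tau}\big]\le\prod_{i:\rho_i>\tau}\big(1-(1-z)x_{ij}\big)\le e^{-(1-z)\mu_\tau}.$$
For integers $s\ge1$ and $Y\ge0$, we have $\min(Y,s)\ge s\big(1-(1-1/s)^Y\big)$. Taking $z=1-1/s$ gives
$$\mathbb E[\min(Y_\tau,s)]\ \ge\ s\big(1-e^{-\mu_\tau/s}\big)\ \ge\ (1-1/e)\min(\mu_\tau,s). \tag{6}$$

Let $b_1\ge\dots\ge b_k$ be the discounts in the block, and put $b_{k+1}=0$. The sorted block earns
$$\sum_{s=1}^k(b_s-b_{s+1})\int_0^\infty\min(Y_\tau,s)\,d\tau .$$
The block's contribution to the linear program has the same form. There, $\min(Y_\tau,s)$ is replaced by the mass that $D$ places on items with $\rho_i>\tau$ in the first $s$ positions of the block. That mass is at most $\min(\mu_\tau,s)$. Applying (6) and summing over blocks proves the theorem. $\square$

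### 6.2 Proof of Theorem 4.4

**Fact 6.2 ([LXZ24]).** *Given a directed graph on $N'$ vertices with a source, a sink, and $K\ge2$ nonnegative cost functions on the arcs, consider finding a source–sink path that minimizes the largest of its $K$ costs. A randomized quasi-polynomial-time algorithm returns an $O(\log N'\log K)$-approximate path with probability at least $1/2$.*

By Proposition 5.2, it suffices to construct an $\Omega(1/\log^4m)$-oracle. Begin with Step 1 of Section 5.1.3, which defines $M_0$, $R_0$, $r$, $R^\star$, $M^\star$, and $F$. Number both sides of $H$ by $[N]$ so that $M_0$ is the identity. Edges of $H$ become arcs on $[N]$, and perfect matchings become cycle covers, with loops allowed.

**Moves.** A *move* is either an unlabeled edge, or an edge labeled $(i,j)$ together with a position $t\in B_j$ such that $\rho_iv_t\le F$. Its *value* is $0$ in the first case and $\rho_iv_t$ in the second. Its *score* is $\lfloor 2n\cdot\text{value}/F\rfloor$.

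The pair $(R^\star,M^\star)$ defines $N$ moves. Their total score $S\le2n^2$ satisfies
$$\frac{SF}{2n}\ \ge\ u(R^\star)-\frac F2\ \ge\ \frac{u(R^\star)}2 .$$
We try all values of $S$. We also try all budgets $b$ that are zero or of the form $2^sr_e$ with $0\le s\le\lceil\log_2N\rceil$. One of them satisfies $r(R^\star)\le b\le2r(R^\star)$. If $b=0$, we delete all edges of positive reduced cost.

**A robust path instance.** Build a layered graph whose source–sink paths are the concatenations of closed walks with $N$ moves in total and total score $S$. A state records the number of moves made, the score so far, and the starting and current vertices of the unfinished walk, if there is one. A walk finishes when it returns to its start. The graph has size $\mathrm{poly}(m)$, and parallel arcs can be subdivided.

Use the following cost functions:

- for each $a\in[N]$, the number of moves leaving $a$;
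- for each position $t$, the number of moves using $t$;
- if $b>0$, the total reduced cost divided by $b$.

Listing the cycles of $M^\star$ gives a path whose costs are all at most $1$. So Fact 6.2 finds a path whose costs are all at most an integer $\gamma=O(\log^2m)$.

**Extracting a ranking.** In the moves of this path, each vertex has equal in-degree and out-degree, both at most $\gamma$. Add copies of edges of $M_0$ until all these degrees equal $\gamma$. By König's theorem, the resulting regular bipartite multigraph splits into perfect matchings $M_1,\dots,M_\gamma$. Let $R_s$ be the sorted ranking with the allocation of $M_s$.

Among the moves in $M_s$, keep the most valuable one for each position. This retains at least a $1/\gamma$ fraction of their value. The kept moves place distinct items in distinct positions of their own blocks, so they extend to a ranking with the allocation of $M_s$. Thus $u(R_s)$ is at least the retained value.

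All moves together have value at least $SF/(2n)\ge u(R^\star)/2$, and reduced cost at most $\gamma b$. The added edges have reduced cost zero. Therefore
$$\frac1\gamma\sum_{s=1}^\gamma u(R_s)\ge\frac{u(R^\star)}{2\gamma^2}\qquad\text{and}\qquad\frac1\gamma\sum_{s=1}^\gamma r(R_s)\le2r(R^\star).$$
Choose $R_0$ with probability $1/2$, and otherwise choose a uniform $R_s$. The expectation of $u-r$ is at least $u(R^\star)/(4\gamma^2)-r(R^\star)$. Hence one of $R_0,\dots,R_\gamma$ satisfies (4) with $\alpha=1/(4\gamma^2)$. $\square$

### 6.3 Proof of Theorem 4.5

Both parts use the same construction. Consider a directed graph on $N$ nodes in which each node $a$ has a color $c(a)$, and each color $c$ has a rational weight $w_c\in[0,1]$. A *packing* $Z$ is a set of node-disjoint directed cycles. Its *coverage* $\mathrm{cov}(Z)$ is the total weight of the colors that appear on it.

**Lemma 6.3.** *Suppose the nodes are partitioned into parts, none containing two nodes of the same color. Let $\theta\in(0,1)$ be rational and let $k\ge N$. In time polynomial in the input length and $k$, one can build an instance of Problem 3.3 with $v_t=\theta^t$, disjoint groups, and blocks of size $k$, such that:*

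1. *$\mathrm{OPT}\ge\max_Z\mathrm{cov}(Z)$;*
2. *from any ranking $R$ in the support of a feasible lottery, one can read off a packing $Z$ with $\mathrm{cov}(Z)\ge(1-\theta)\big(u(R)-N\theta^k\big)$;*
3. *if no arc joins different parts, the quotas are exact.*

*Proof.* Create a block for each color, followed by a block $J_a$ for each node $a$. For each node, create two items $h_a$ and $l_a$. Using bounds $A_{ij}=0$, restrict them as follows.

- Item $h_a$ may appear only in the block of color $c(a)$ or in $J_a$.
- Item $l_a$ may appear only in the block of color $c(a)$ or in a block $J_b$ such that $(a,b)$ is an arc.

Add dummy items pinned to their blocks, leaving one free position in each $J_a$ and one free position per node of color $c$ in the block of $c$. The numbers of items and positions are equal, so every item is ranked.

The items of each part form a group, and the dummies form one more group, with exact quotas. In the block of color $c$, a part has quota exactly $1$ if it contains a node of that color, and $0$ otherwise. In $J_a$, each part has bounds $[0,1]$. If no arc joins different parts, only the part of $a$ can fill the free position of $J_a$, so these bounds can be made exact. This gives the third claim.

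The quotas force exactly one of $h_a$ and $l_a$ into the block of $c(a)$. Call $a$ *active* if that item is $h_a$. For an inactive node $a$, item $h_a$ fills $J_a$. The items $l_a$ of active nodes must therefore fill exactly the blocks $J_b$ of active nodes. This is a permutation of the active nodes along arcs, that is, a packing. Conversely, every packing gives an allowed allocation.

Set $\rho_{h_a}=w_{c(a)}/v_t$, where $t$ is the first position in the block of $c(a)$. All other utilities are zero. The block of an uncovered color earns nothing. The block of a covered color $c$ earns at most $w_c/(1-\theta)$, and at least $w_c$ when sorted. An item $h_a$ placed in $J_a$ lies at least $k$ positions after $t$, so it earns at most $\theta^k$. The first two claims follow. $\square$

#### Proof of Part 1

**Fact 6.4 ([AM09]).** *Let $P:[d]^s\to\{0,1\}$ be a predicate whose satisfying assignments support a pairwise independent distribution with uniform marginals. Consider maximizing the weight of satisfied constraints, each of which applies $P$ to variables with relabeled values. Under the Unique Games Conjecture, for every $\eta>0$, this problem is NP-hard to approximate within $|P^{-1}(1)|/d^s+\eta$.*

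Let $d$ be prime, and let $P$ accept a vector in $\mathbb F_d^{d+1}$ if some coordinate is zero. For independent uniform $a,b\in\mathbb F_d$, the coordinates of
$$\big((a+bg)_{g\in\mathbb F_d},\ b\big)$$
are uniform and pairwise independent, and at least one is zero. So Fact 6.4 applies, with threshold $1-(1-1/d)^{d+1}$. Choose $d$ so that this is at most $1-1/e+\delta/4$.

Each constraint is a *clause*: a disjunction of at most $d+1$ literals of the form "$X=a$". Remove repeated literals within each clause, and scale the weights to sum to one. The optimum $\mathrm{opt}$ is then at least $1/d$.

**Making the variables in each clause distinct.** Take $T$ copies of each variable. Replace each clause by all versions in which each literal selects a copy index in $[T]$, and divide its weight equally among them. Discard the versions in which two indices coincide. The new optimum is at least $(1-(d+1)^2/T)\,\mathrm{opt}$.

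Conversely, given an assignment to the copies, let each original variable independently take the value of a uniformly random copy. Let $\pi_{X,a}$ be the fraction of copies of $X$ with value $a$. An original clause $\Gamma$ fails with probability
$$\prod_X\Big(1-\sum_{a:\,(X=a)\in\Gamma}\pi_{X,a}\Big)\ \le\prod_{(X=a)\in\Gamma}(1-\pi_{X,a}).$$
The right side is the fraction of all versions of $\Gamma$ that fail. So the expected value in the original instance is at least the value in the new one.

**The graph.** For each variable $X$ of the new instance, create a hub with its own color of weight zero. For each literal "$X=a$" that occurs, create a cycle through the hub with one new node for each clause containing that literal. Color this node by its clause, and give the color the weight of the clause.

Let the nodes created for $X$ form a part. Colors within a part are distinct, and no arc joins different parts. Packings correspond to partial assignments, and coverage equals satisfied weight.

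Apply Lemma 6.3. An $\alpha$-approximation algorithm for exact quotas yields an assignment to the original instance with expected value at least
$$(1-\theta)\Big(\alpha\big(1-(d+1)^2/T\big)\,\mathrm{opt}-N\theta^k\Big).$$
Let $\alpha=1-1/e+\delta$. Take $\theta$ to be a small constant, $T$ a large constant, and $k$ a large constant multiple of $N$. The value is then at least $(1-1/e+\delta/2)\,\mathrm{opt}$. Taking the best of repeated runs contradicts Fact 6.4 and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. $\square$

#### Proof of Part 2

In the group Steiner tree problem, one is given a graph with nonnegative edge costs, a root, and several sets of terminals. The task is to find a cheapest tree that contains the root and meets every set.

**Fact 6.5 ([HK03]).** *For every $\eta>0$, approximating group Steiner tree within $\log^{2-\eta}N_0$ on instances of size $N_0$ is NP-hard under randomized quasi-polynomial-time reductions.*

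Let $\mathrm{opt}>0$ be the optimal cost. By trying powers of two, we may assume that we know $b\in[\mathrm{opt},2\,\mathrm{opt}]$. Delete edges of cost greater than $b$. Give an edge of cost $\kappa$ the integer length $\lfloor N_0\kappa/b\rfloor+1$.

An optimal tree has length at most $2N_0$. So some walk from the root of length at most $4N_0$ meets every terminal set. Conversely, every walk of length at most $4N_0$ costs at most $4b$.

**The graph.** For each vertex $a$ and each time $s\in\{0,\dots,4N_0\}$, create a directed chain $(a,s)$. It has one node with a color of weight zero, followed by one node for each terminal set containing $a$, colored by that set. For each edge of length $l$, in each of its two directions $a\to a'$, join the end of chain $(a,s)$ to the start of chain $(a',s+l)$ whenever $s+l\le4N_0$. Add a hub with a color of weight zero, an arc from the hub to the start of chain $(\text{root},0)$, and an arc from the end of every chain to the hub.

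Every cycle passes through the hub. So a nonempty packing is a single cycle, which represents a walk from the root of length at most $4N_0$.

**Covering all sets.** Give weight $1$ to the terminal sets not yet met, and weight $0$ to the others. Apply Lemma 6.3 with singleton parts, $\theta=1/2$, and $k=N$. The resulting instance has $m=\mathrm{poly}(N_0)$ items.

Let $\alpha=1/\log^{1-\delta}m$. For large $N_0$, we have $N2^{-N}\le\alpha/2$. Hence an $\alpha$-approximation algorithm yields a walk of cost at most $4b$ that meets, in expectation, at least an $\alpha/4$ fraction of the remaining sets.

After $O(\alpha^{-1}\log N_0)$ repetitions, all sets are met with probability at least $2/3$. The union of the walks is connected, contains the root, and costs $O(\log^{2-\delta}N_0)\cdot\mathrm{opt}$. Under the stated assumption, this contradicts Fact 6.5 with $\eta=\delta/2$. $\square$

## 7 Extension of Theorem 4.1 to Exposure Constraints

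Individual fairness is often expressed through exposure [SJ18]. Let $\mathrm{ex}_i(R)=v_t$ if $R(t)=i$, and let $\mathrm{ex}_i(R)=0$ if $i$ is unranked. Unlike the constraints in Definition 3.2, exposure depends on the order within blocks.

Suppose we are also given rational floors $f_i\ge0$, and that some feasible lottery has $\mathbb E[\mathrm{ex}_i(R)]\ge f_i$ for all $i$. Let $\mathrm{OPT}_f$ be the largest expected utility of such a lottery.

**Theorem 7.1.** *Within the time bounds of Theorem 4.1, one can compute an explicit feasible lottery. With probability at least $1-\varepsilon$, it has expected utility at least $(1-\varepsilon)\mathrm{OPT}_f$ and gives every item $i$ expected exposure at least $(1-\varepsilon)f_i$.*

*Proof.* We modify the proof of Proposition 5.2, using the oracle of Proposition 5.3 with $\alpha=1-2\varepsilon$. Add the constraints $\mathbb E[\mathrm{ex}_i(R)]\ge\alpha f_i$ to $\mathrm{LP}(\mathcal S)$, with dual variables $y_i\ge0$. In (2), the objective gains the term $-\alpha\sum_iy_if_i$, and $u(R)$ becomes $u(R)+\sum_iy_i\,\mathrm{ex}_i(R)$. This is the utility of $R$ for the item utilities $\rho_i+y_i\ge0$, so the same oracle applies.

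If a run with target $\tau$ is stopped, averaging over a lottery that attains $\mathrm{OPT}_f$ gives
$$\alpha\,\mathrm{OPT}_f+\alpha\sum_iy_if_i\le z+\langle A,\lambda^+\rangle-\langle C,\lambda^-\rangle,$$
and hence $\alpha\,\mathrm{OPT}_f\le\tau$. So a run with $\tau<\alpha\,\mathrm{OPT}_f$ certifies that the restricted dual has value greater than $\tau$. This dual is always feasible, so by duality the restricted primal is feasible and has value greater than $\tau$.

We include the target $\tau=-1$ to cover the case $\mathrm{OPT}_f=0$. If the oracle fails and the restricted primal is infeasible, we output any feasible lottery. For DCG, we divide the floors by $1+\varepsilon/4$ when passing to rational discounts. Rescaling $\varepsilon$ completes the proof. $\square$

## 8 Limitations and Conclusion

Under DCG, one can efficiently come arbitrarily close to the best utility that exact individual and ex-post group fairness allow. Reaching it exactly is hard even for two groups and blocks of size two. For geometric discounts the answer depends on the quotas: exact quotas admit a constant ratio, and general quotas do not.

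Several questions remain open. For polynomially decaying discounts, our scheme takes quasi-polynomial time, and we do not know whether polynomial time suffices. For arbitrary discounts and quotas, the exponent of the logarithm lies between $1$ and $4$, and our algorithm is again quasi-polynomial. The instances in Theorem 4.5 use utilities that span an exponential range.

The exponent in our approximation scheme grows with $1/\varepsilon$, and we have not evaluated the scheme empirically. We also assume that the groups are known and laminar, and that the fairness bounds are given. Choosing appropriate bounds depends on the application.
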